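# Energy-Aware List Scheduling for Precedence-Constrained Tasks without Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline, non-preemptive scheduling of precedence-constrained tasks on $m$ identical machines. A machine may run at any speed $s$ and then draws power $s^\alpha$. The cost is total weighted completion time plus energy. Su, Anand, Yu, Tan, and Wierman gave a learning-augmented algorithm whose guarantee is 4 when its predictions of the optimal speeds are exact, and weaker otherwise. We give a deterministic polynomial-time algorithm that uses no predictions and has a better guarantee for every fixed rational $\alpha>1$. For $\alpha=2$, its ratio is below 1.725 for every $m$. Under the $k$-partite hypothesis of Bazzi and Norouzi-Fard, we show that ratio 1.628 is NP-hard to achieve for $\alpha=2$ when $m$ is part of the input. On one machine our ratio is $2-1/\alpha+\epsilon$, and we show that $2-1/\alpha$ is optimal under the Bansal–Khot variant of the Unique Games Conjecture.

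**Key Words and Phrases:** speed scaling, precedence constraints, approximation algorithms, hardness of approximation

## 1 Introduction

This article concerns the joint choice of speeds and start times for tasks that depend on one another. Such dependencies are common in machine learning pipelines and scientific workflows, whose operators pay both for delay and for energy. The two decisions are hard to separate. The right speed for a task depends on how much weight is waiting behind it, and the right order depends on how long the tasks take.

Su et al. [17] break this circle with predictions. Their algorithm receives an estimate of each task's *pseudo-size*, which encodes its speed in an optimal schedule, and then solves a fixed-speed problem. Suppose power is quadratic and the estimate for task $j$ is between $1-\epsilon_j^-$ and $1+\epsilon_j^+$ times the true value. Their main theorem [17, Theorem 4.1] bounds the approximation ratio for total weighted completion time plus energy by

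$$\max\Big\{\max_j \frac{4}{\sqrt{1-\epsilon_j^-}},\ \max_j\sqrt{1+\epsilon_j^+}\Big\}.$$

This is never below 4, and one bad estimate can make it arbitrarily large. We therefore ask: *how close to the optimum can an efficient scheduler get when it is told nothing about the optimal speeds?*

**Contributions.** We give a prediction-free algorithm for the offline model of [17] with power $s^\alpha$ (Theorem 4.1). Its ratio is an explicit function of $\alpha$ and $m$, and it is below 1.725 when $\alpha=2$. For every $\alpha$, it improves on the guarantee of [17] at every level of prediction error, including zero. The algorithm also handles an energy budget, or a budget on total weighted completion time (Corollary 4.2). Such variants were raised as open directions in [17].

Two conditional lower bounds show that little room remains (Theorem 4.3). For $\alpha=2$ the bounds are as follows.

| | One machine | $m$ part of the input |
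|---|---|---|
| Guarantee of [17], exact predictions | 4 | 4 |
| This article, no predictions | $1.5+\epsilon$ | 1.725 |
| This article, conditional hardness | $1.5-\epsilon$ | 1.628 |

The first lower bound assumes the variant of the Unique Games Conjecture in [4]. The second assumes the $k$-partite hypothesis of [5].

**Related Literature.** With fixed speeds, Munier, Queyranne, and Schulz [13] gave the 4-approximation for weighted completion time on which [17] builds. Li [11] improved it to $2+2\ln 2+\epsilon$. If the optimal speeds are known exactly, Li's algorithm followed by the rescaling in Section 2 has ratio $\sqrt{2+2\ln2}+\epsilon\approx1.840$ for $\alpha=2$. Our bound is below even this, and it does not need the speeds.

For makespan under an energy budget, Pruhs, van Stee, and Uthaisombut [15] obtained a polylogarithmic ratio. Convex programming later gave constant ratios [3, 8], in particular $2-1/m$ [3]. By rescaling, this yields $(2-1/m)^{1-1/\alpha}$ for makespan plus energy without predictions. We therefore concentrate on weighted completion time.

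For that objective with speed scaling, constant factors are known for independent tasks [1], for MapReduce jobs [2], and for precedence constraints on one machine [7]. On one machine, Megow and Verschae [12] reduce speed scaling to sequencing with a concave cost, and Schulz and Verschae [16] approximate such costs under precedence constraints. We regard the one-machine case of our upper bound as implicit in those two works. To our knowledge, no prediction-free constant factor has been published for general precedence constraints on an arbitrary number of machines.

Several of our tools are classical. Rounding a time-indexed program at a threshold goes back to [10, 14], and Li [11] uses random thresholds for precedence constraints on parallel machines. Our scheduling step is Graham's rule [9], run backward from deadlines. The energy bound uses the extremal property of the quantile coupling [6]. The reductions build on Bansal and Khot [4] and on the alternation of wide and narrow layers used by Svensson [18] and in [5].

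## 2 Model

There are $n$ tasks, all available at time 0, and $m$ identical machines. Task $j$ has size $p_j>0$ and weight $\omega_j\ge0$, and some weight is positive. A partial order $\prec$ describes the dependencies: if $j\prec k$, then $k$ may start only once $j$ is complete. A schedule $\mathcal S$ gives each task a machine and an interval $[S_j,C_j)\subset[0,\infty)$. Intervals on the same machine are disjoint.

**Speed Scaling.** Any positive speed $s$ is allowed, and it draws power $s^\alpha$ for a fixed rational $\alpha>1$. By convexity, each task may be assumed to run at constant speed. Running task $j$ for a duration $d$ thus uses energy

$$E_j(d)=p_j^\alpha d^{1-\alpha}.$$

**The Optimization Problem.** Let $T(\mathcal S)=\sum_j\omega_jC_j$ and $E(\mathcal S)=\sum_jE_j(C_j-S_j)$. Given $\lambda>0$, the cost of a schedule is $f(\mathcal S)=T(\mathcal S)+\lambda E(\mathcal S)$, and $OPT$ is its infimum. All input numbers are rational.

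Call a task *free* if it and all its successors have weight zero. Deleting the free tasks does not increase $OPT$. They can be appended to any schedule of the other tasks, at low speed, for arbitrarily little extra cost. In describing the algorithm we therefore assume that there are none.

**Rescaling.** Put

$$\gamma=1-\frac1\alpha,\qquad \kappa=1-\frac1m,\qquad K=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}.$$

Multiplying all times in a schedule by $c>0$ changes $(T,E)$ to $(cT,c^{1-\alpha}E)$. The weighted arithmetic–geometric mean inequality gives

$$\min_{c>0}\big(cT+\lambda c^{1-\alpha}E\big)=K\,T^\gamma(\lambda E)^{1-\gamma}=:\Psi(T,E), \tag{1}$$

with the minimum at $c^\alpha=(\alpha-1)\lambda E/T$. In particular, $\Psi(T,E)\le T+\lambda E$. For $\alpha=2$ we have $\Psi(T,E)=2\sqrt{T\lambda E}$.

## 3 Algorithm Design

The algorithm generates a family of candidate speed assignments from a linear program. It turns each candidate into a schedule and keeps the best.

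### 3.1 Key Idea: A Monotone Family of Plans

A candidate is allowed to use too many machines.

**Definition 3.1.** A *plan* gives each task an interval $[S_j,C_j)$ with $0\le S_j<C_j$, such that $C_j\le S_k$ whenever $j\prec k$. Its *load* $N(t)$ is the number of intervals containing $t$. Its *remaining weight* is $W(t)=\sum_{j:C_j>t}\omega_j$.

**The Relaxation.** Fix a rational $\eta\in(0,1]$. Let $U$ be the cost of running the tasks one after another at unit speed in some feasible order. Let $H=U/\omega_{\min}$, where $\omega_{\min}$ is the least positive weight. Let $\tau$ be a rational lower bound on $(\lambda \min_j p_j^\alpha/U)^{1/(\alpha-1)}$ that is within a factor 2 of it. In any schedule of cost at most $U$, all durations are at least $\tau$ and all completion times are at most $H$.

Put $\delta=\eta/(2n)$. The grid $\Gamma$ consists of 0 and all numbers $\tau(1+\delta)^i\le 2H$ with $i=0,1,\dots$. Its size is polynomial in the input length and $1/\eta$.

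For $a<b$ in $\Gamma$, a variable $x_{jab}\ge0$ represents running task $j$ in $[a,b)$. Write

$$X_j(t)=\sum_{a,b:\,a\le t}x_{jab},\qquad Y_j(t)=\sum_{a,b:\,b\le t}x_{jab}$$

for the fractions of $j$ started and completed by time $t$. The linear program is

$$\min\ \sum_{j,a,b}x_{jab}\big(\omega_jb+\lambda E_j(b-a)\big)$$

$$\sum_{a,b}x_{jab}=1\qquad\forall j, \tag{2a}$$

$$X_k(t)\le Y_j(t)\qquad\forall j\prec k,\ t\in\Gamma, \tag{2b}$$

$$\sum_j\big(X_j(t)-Y_j(t)\big)\le m\qquad\forall t\in\Gamma. \tag{2c}$$

Since $X_j$ and $Y_j$ change only at grid points, (2b) and (2c) hold for all real $t$.

**Defining the Plans.** Given a feasible $x$ and $\theta\in(0,1]$, let $P_\theta$ assign the times

$$S_j^\theta=\min\{t:X_j(t)\ge\theta\},\qquad C_j^\theta=\min\{t:Y_j(t)\ge\theta\}.$$

Equivalently,

$$S_j^\theta\le t\iff\theta\le X_j(t),\qquad C_j^\theta\le t\iff\theta\le Y_j(t). \tag{3}$$

This is a plan. If $t'$ is the grid point just before $t=C_j^\theta$, then $X_j(t')\ge Y_j(t)\ge\theta$, so $S_j^\theta<C_j^\theta$. If $j\prec k$, then (2b) at $t=S_k^\theta$ gives $C_j^\theta\le S_k^\theta$.

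Every $P_\theta$ is obtained by taking $\theta$ to be one of the positive values of some $X_j$ or $Y_j$. There are therefore at most $2n|\Gamma|$ distinct plans. Their completion times are nondecreasing in $\theta$. This lets the analysis charge the overload of one plan to the remaining weight of the later plans.

### 3.2 Energy-aware Backward List Scheduling

**Algorithm 1: Energy-aware Backward List Scheduling**

*First Stage*

1. Solve LP (2), with each objective coefficient rounded up to a rational within a factor $1+\eta$.
2. Compute the distinct plans $P_\theta$.

*Second Stage*

3. Convert each $P_\theta$ to a schedule $\mathcal S_\theta$ by Algorithm 2.
4. Rescale each $\mathcal S_\theta$ as in (1), and return the cheapest result.

The conversion keeps the durations $d_j=C_j-S_j$ of the plan. It fills the machines from right to left, using a clock $y$ that moves downward. A machine is *open* at $y$ if all tasks placed on it start at or after $y$. An unplaced task $j$ is *ready* at $y$ if $y\le D_j$, where $D_j$ is the deadline defined below, and all its successors have been placed to start at or after $y$.

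**Algorithm 2: Backward List Scheduling of a Plan**

1. Let $\phi(t)=\kappa t+\frac1m\int_0^tN(u)\,du$. Set $D_j=\phi(C_j)$ for all $j$, and $y=\max_jD_j$.
2. While some machine is open and some task $j$ is ready, place $j$ on that machine in $[y-d_j,y)$.
3. If tasks remain, lower $y$ to the largest deadline or start time of a placed task that is below $y$, and go to Step 2.

The value needed in Step 3 exists. Otherwise all machines would be open, and an unplaced task with no unplaced successor would be ready. Hence the procedure ends after at most $2n$ clock values. Lemma 5.2 shows that it never produces a negative start time.

## 4 Performance Bounds

**Total Weighted Completion Time Plus Energy.** Define

$$h(\theta)=\int_\theta^1e^{-\kappa(1-u)}\,du,\qquad \rho_{\alpha,m}=\Big(\int_0^1h(\theta)^{\gamma}\,d\theta\Big)^{-1}.$$

**Theorem 4.1 (Approximation without Predictions).** *Fix a rational $\alpha>1$. For every instance of the model in Section 2 and every rational $\epsilon\in(0,1]$, Algorithm 1 with $\eta=\epsilon/8$ runs in time polynomial in the input length and $1/\epsilon$, and returns a schedule with*

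$$f(\mathcal S)\le(1+\epsilon)\,\rho_{\alpha,m}\cdot OPT.$$

For $m=1$ we have $h(\theta)=1-\theta$, so $\rho_{\alpha,1}=2-1/\alpha$. As $m$ grows, $h$ decreases and $\rho_{\alpha,m}$ increases to

$$\rho_{\alpha,\infty}=\Big(\int_0^1(1-e^{-x})^{1-1/\alpha}\,dx\Big)^{-1}.$$

The integrand is at least $1-e^{-x}$, so $\rho_{\alpha,\infty}<2.72$ for every $\alpha$. For $\alpha=2$, substituting $v=\sqrt{1-e^{-x}}$ gives

$$\rho_{2,\infty}=\frac1{1+2\ln(1+v_0)-2v_0}=1.7242\ldots,\qquad v_0=\sqrt{1-1/e}.$$

**Budgets.** The same algorithm applies when one of the two measures is constrained.

**Corollary 4.2.** *In the same model, for every fixed $\epsilon>0$ there are polynomial-time algorithms with ratio $(1+\epsilon)\rho_{\alpha,m}^{\alpha/(\alpha-1)}$ for minimizing $T$ subject to $E\le B$, and ratio $(1+\epsilon)\rho_{\alpha,m}^{\alpha}$ for minimizing $E$ subject to $T\le B$. Neither exceeds its budget $B>0$.*

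For $\alpha=2$ and small $\epsilon$, both ratios are below 2.974.

**Lower Bounds.** Consider graphs with layers $V_1,\dots,V_k$ of a common size $\ell$, whose edges join consecutive layers. Let $\mathrm H_k$ be the statement that, for every integer $Q>1$, it is NP-hard to distinguish the following cases.

- **Yes:** Each $V_i$ has a partition into $V_{i,1},\dots,V_{i,Q}$ with parts of size at most $(1+1/Q)\ell/Q$, such that every edge between $V_{i,q}$ and $V_{i+1,q'}$ has $q\le q'$.
- **No:** Any two sets of size at least $\ell/Q$ in consecutive layers are joined by an edge.

The $k$-partite hypothesis [5, Hypothesis 5] implies $\mathrm H_k$: set its parameters $\epsilon$ and $\delta$ to $1/Q^2$ and $1/Q$. The case $\mathrm H_2$ follows from the Bansal–Khot variant of the Unique Games Conjecture; see [4] and [5, Theorem 4].

**Theorem 4.3 (Conditional Hardness).**

*(a) Assume $\mathrm H_2$. For $m=1$ and every fixed rational $\alpha>1$, it is NP-hard to approximate $OPT$ within any constant below $2-1/\alpha$.*

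*(b) Assume $\mathrm H_4$. For $\alpha=2$ and $m$ part of the input, it is NP-hard to approximate $OPT$ within 1.628.*

Under these assumptions, Theorem 4.1 is optimal on one machine, and within 6% of optimal for quadratic power on arbitrarily many machines.

## 5 Proofs

We first show that the grid loses little and that Algorithm 2 is correct.

**Lemma 5.1.** *The value of LP (2) is at most $(1+\eta)\,OPT$.*

*Proof.* Take any schedule of cost at most $U$. In order of start time, shift each task as far left as its predecessors and the previous task on its machine allow. The cost does not increase, and every start time is now 0 or a completion time. The distinct endpoints $0=t_0<t_1<\dots<t_r$ therefore satisfy $r\le n$, $t_1\ge\tau$, and $t_r\le H$.

Set $t_0'=0$. Let $t_i'$ be the least number of the form $\tau(1+\delta)^q$, for an integer $q\ge0$, that is at least $t_{i-1}'+t_i-t_{i-1}$. By induction,

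$$t_i'\le(1+\delta)^it_i\le(1+\eta)t_i,$$

so $t_i'\in\Gamma$. Replacing each $t_i$ by $t_i'$ preserves the order of the endpoints, and hence feasibility. No duration shrinks, so the energy does not grow. We obtain an integral solution of (2) whose cost is at most $1+\eta$ times the original. Taking the infimum over schedules proves the lemma. ∎

**Lemma 5.2.** *Given a plan with load $N$ and remaining weight $W$, Algorithm 2 returns a feasible schedule $\mathcal S$ with the same durations and*

$$T(\mathcal S)\le\int_0^\infty W(t)\Big(\kappa+\frac{N(t)}m\Big)\,dt.$$

*Proof.* Let $[S_j',C_j')$ be the interval in which $j$ is placed. By construction, the precedence and machine constraints hold, and $C_j'\le D_j$. Also $\sum_j\omega_jD_j=\int_0^\infty W(t)\phi'(t)\,dt$, which is the stated integral. It remains to show that $y_0=\min_jS_j'$ is nonnegative.

For $y>y_0$, let $r_j(y)$ be the length of the part of $[S_j',C_j')$ to the left of $y$. Define

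$$F(y)=\max\{S_j+r_j(y):r_j(y)>0\},\qquad G(y)=\kappa F(y)+\frac1m\sum_jr_j(y).$$

Both functions are nonnegative, bounded, and nondecreasing. They are piecewise linear with finitely many pieces, possibly with upward jumps. The interval $[S_j,S_j+r_j(y))$ lies in $[S_j,C_j)\cap[0,F(y))$. Summing lengths gives $\sum_jr_j(y)\le\int_0^{F(y)}N(u)\,du$, so

$$G(y)\le\phi(F(y)). \tag{4}$$

Consider a point $y>y_0$ that differs from every $S_j'$, $C_j'$, and $D_j$, and suppose $G(y)>y$. We claim that the right derivative of $G$ at $y$ is at least 1. Let $j$ attain the maximum in $F(y)$. There are two cases.

- Suppose $S_j'<y<C_j'$. Then $F$ and $\sum_kr_k$ both grow at rate at least 1 to the right of $y$. So $G$ grows at rate at least $\kappa+1/m=1$.
- Suppose $C_j'<y$. Then $F(y)=C_j$, and (4) gives $D_j>y$. Every successor $k$ of $j$ has $r_k(y)=0$, because otherwise $F(y)>S_k\ge C_j$. So every successor starts after $y$. Let $y^+$ be the last clock value above $y$. No deadline or placed start time lies in $[y,y^+)$, so $j$ was ready at $y^+$. It was not placed then, so Step 2 ended with no open machine. Each machine therefore holds a task that ends at or after $y^+$ and starts before $y$. All $m$ machines are busy at $y$, and $G$ again grows at rate at least 1.

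If $y_0<0$, then $G(y)-y$ is positive on $(y_0,0)$. This function has no downward jumps, and its slope is nonnegative wherever it is positive. It therefore stays positive for all larger $y$. This is impossible because $G$ is bounded. ∎

### Proof of Theorem 4.1

Let $x$ be the computed solution, and put

$$\bar T=\sum_{j,a,b}x_{jab}\,\omega_jb,\qquad \bar E=\sum_{j,a,b}x_{jab}E_j(b-a).$$

By Lemma 5.1 and the rounding of coefficients, $\bar T+\lambda\bar E\le(1+\eta)^2OPT$. We bound the energy of the schedules $\mathcal S_\theta$ on average, then their completion times on a weighted average, and finally combine the two.

*(i) Energy.* Both $E_j(d)$ and $E_j'(d)$ tend to 0 as $d\to\infty$. Hence, for $a<b$,

$$E_j(b-a)=\iint_{u<a,\ v\ge b}E_j''(v-u)\,du\,dv. \tag{5}$$

Fix $u<v$. The total of $x_{jab}$ over pairs with $a>u$ and $b\le v$ is at least $\max\{Y_j(v)-X_j(u),0\}$. By (3), this maximum is exactly the measure of the set

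$$\{\theta:S_j^\theta>u,\ C_j^\theta\le v\}.$$

Multiply by $E_j''(v-u)\ge0$, integrate over $u<v$, and apply (5) to both sides. This gives

$$\int_0^1E_j(C_j^\theta-S_j^\theta)\,d\theta\le\sum_{a,b}x_{jab}E_j(b-a).$$

Algorithm 2 preserves durations, so summing over $j$ yields

$$\int_0^1E(\mathcal S_\theta)\,d\theta\le\bar E. \tag{6}$$

*(ii) Weighted completion time.* Let $N_\theta$ and $W_\theta$ be the load and remaining weight of $P_\theta$. By (3) and (2c),

$$\int_0^1N_\theta(t)\,d\theta=\sum_j\big(X_j(t)-Y_j(t)\big)\le m. \tag{7}$$

For uniform $\theta$, the time $C_j^\theta$ has distribution function $Y_j$. Therefore

$$\int_0^\infty\!\!\int_0^1W_\theta(t)\,d\theta\,dt=\bar T. \tag{8}$$

The definition of $h$ gives $1-\kappa h(u)=e^{-\kappa(1-u)}>0$, and so $h(\theta)=\int_\theta^1(1-\kappa h(u))\,du$. Fix $t$. Since $W_u(t)$ is nonnegative and nondecreasing in $u$, every $\theta$ satisfies

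$$h(\theta)W_\theta(t)\le\int_0^1\big(1-\kappa h(u)\big)W_u(t)\,du.$$

The right side does not depend on $\theta$. Multiply by $N_\theta(t)/m$, integrate over $\theta$ using (7), and move the term containing $\kappa$ to the left:

$$\int_0^1h(\theta)W_\theta(t)\Big(\kappa+\frac{N_\theta(t)}m\Big)\,d\theta\le\int_0^1W_\theta(t)\,d\theta.$$

Now integrate over $t$. Lemma 5.2 and (8) give

$$\int_0^1h(\theta)\,T(\mathcal S_\theta)\,d\theta\le\bar T. \tag{9}$$

*(iii) The combined objective.* Let $f^*=\min_\theta\Psi(T(\mathcal S_\theta),E(\mathcal S_\theta))$ be the least cost after rescaling. By Hölder's inequality, (6), and (9),

$$\begin{aligned}
f^*\int_0^1h(\theta)^\gamma\,d\theta
&\le K\int_0^1\big(h(\theta)T(\mathcal S_\theta)\big)^\gamma\big(\lambda E(\mathcal S_\theta)\big)^{1-\gamma}\,d\theta\\
&\le K\,\bar T^{\gamma}(\lambda\bar E)^{1-\gamma}\\
&\le\bar T+\lambda\bar E.
\end{aligned}$$

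Thus $f^*\le(1+\eta)^2\rho_{\alpha,m}OPT$. Carrying out Step 4 in finite precision costs at most another factor $1+\eta$, and so does appending the free tasks. The bound follows from $(1+\eta)^4\le1+\epsilon$. The linear program has polynomial size and there are polynomially many plans, which gives the running time. ∎

### Proof of Corollary 4.2

Run Algorithm 1 with $\lambda=1$ and accuracy $\epsilon'$, obtaining $\mathcal S$. By (1), every schedule $\mathcal S'$ has $\Psi(T(\mathcal S'),E(\mathcal S'))\ge OPT$. Hence

$$T(\mathcal S)^\gamma E(\mathcal S)^{1-\gamma}\le(1+\epsilon')\rho_{\alpha,m}\,T(\mathcal S')^\gamma E(\mathcal S')^{1-\gamma}.$$

Rescaling does not change the left side. Rescale $\mathcal S$ so that its constrained measure lies in $[B/(1+\epsilon'),B]$, and let $\mathcal S'$ be any schedule within the budget. Raising the inequality to the power $1/\gamma=\alpha/(\alpha-1)$ or $1/(1-\gamma)=\alpha$ gives the two claims when $\epsilon'$ is small enough. ∎

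### Proof of Theorem 4.3

In both reductions, each vertex becomes a group of tasks. An edge between $v\in V_i$ and $v'\in V_{i+1}$ makes every task of $v$ precede every task of $v'$. Each vertex of the last layer is a single task of weight $1/\ell$, and all other weights are zero. Write $\theta_q=q/Q$. Terms $o(1)$ tend to zero as $Q\to\infty$, uniformly in the graph.

*(i) Structure of the No case.* Fix a schedule, and let $Q\ge3$. A vertex starts with its first task and finishes with its last. Let $u_i$ be the $\lceil\ell/Q\rceil$-th largest finishing time in $V_i$, and let $u_0=0$.

Fewer than $\ell/Q$ vertices of $V_i$ finish after $u_i$, and at least $\ell/Q$ finish at or after $u_i$. A vertex of $V_{i+1}$ that starts before $u_i$ has no neighbor in the latter set. So fewer than $\ell/Q$ vertices of $V_{i+1}$ start before $u_i$.

It follows that at least $(1-2/Q)\ell$ vertices of $V_i$ are processed entirely within $[u_{i-1},u_i]$. In particular $\Delta_i=u_i-u_{i-1}>0$, and

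$$T\ge(1-1/Q)\,u_{k-1}=(1-1/Q)(\Delta_1+\dots+\Delta_{k-1}). \tag{10}$$

*(ii) Part (a).* Take $k=2$, $m=1$, and $\lambda=1$. A vertex of $V_1$ is one task of size $1/\ell$. A vertex of $V_2$ is one task of size $1/(Q\ell)$.

In the No case, work at least $1-2/Q$ is done within time $\Delta_1$. Convexity gives $E\ge(1-o(1))\Delta_1^{1-\alpha}$. With (10) and (1), this gives $OPT\ge(1-o(1))K$.

In the Yes case, proceed in rounds $q=1,\dots,Q$. Round $q$ runs $V_{1,q}$ and then $V_{2,q}$, at speed $(1-\theta_{q-1})^{1/\alpha}$. Its work is at most $(1+o(1))/Q$, and the unfinished weight during it is at most $(1+o(1))(1-\theta_{q-1})$. It therefore adds at most $(1+o(1))(1-\theta_{q-1})^\gamma/Q$ to each of $T$ and $E$. Both totals are at most $(1+o(1))/(1+\gamma)$, so (1) gives $OPT\le(1+o(1))K/(1+\gamma)$.

The ratio between the two bounds tends to $1+\gamma=2-1/\alpha$.

*(iii) Part (b).* Take $k=4$, $m=Q^2\ell+2\ell$, and $\lambda=1/\ell$. Set

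$$z=b_1=\frac{48}{625},\qquad b_2=0.394,\qquad b_3=\frac32,\qquad b=b_1+b_2+b_3=1.9708.$$

For $i\in\{1,3\}$, a vertex of $V_i$ consists of $Q^2\ell$ independent tasks of size $b_i/(Q\ell)$. A vertex of $V_2$ is one task of size $b_2$. A vertex of $V_4$ is one task of size $1/Q$.

*No case.* For $i\in\{1,3\}$, at least $(1-2/Q)Q\ell b_i$ work of layer $i$ is done in machine time at most $m\Delta_i$. By the Cauchy–Schwarz inequality, this layer contributes to $\lambda E$ at least

$$\frac1\ell\cdot\frac{\big((1-2/Q)Q\ell b_i\big)^2}{m\Delta_i}=(1-o(1))\frac{b_i^2}{\Delta_i}.$$

In layer 2, at least $(1-2/Q)\ell$ tasks have duration at most $\Delta_2$. They contribute at least $(1-2/Q)b_2^2/\Delta_2$. Together with (10), every schedule costs at least

$$(1-o(1))\sum_{i=1}^3\Big(\Delta_i+\frac{b_i^2}{\Delta_i}\Big)\ge(1-o(1))\,2b. \tag{11}$$

*Yes case.* Let $g(\theta)=z+2(1-\sqrt{1-\theta})$. Run the parts in the following windows.

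| Part | Window |
|---|---|
| $V_{1,q}$ | $[z\theta_{q-1},\ z\theta_q)$ |
| $V_{2,q}$ | $[z\theta_q,\ g(\theta_{q-1}))$ |
| $V_{3,q}$ | $[g(\theta_{q-1}),\ g(\theta_q))$ |
| $V_{4,q}$ | $[g(\theta_q),\ g(\theta_q)+1/Q)$ |

Since $g(\theta)-z\theta\ge z$, the second window has length at least $z-z/Q$. Every task of layers 2 and 4 has its own machine and fills its window. Layers 1 and 3 share the other $Q^2\ell$ machines. Each of these machines runs one task from every vertex of the current part, at a common speed that fills the window. The Yes condition ensures that all precedence constraints hold.

A Riemann sum gives

$$T\le\int_0^1g(\theta)\,d\theta+o(1)=z+\tfrac23+o(1).$$

A part of layer $i\in\{1,3\}$ with a window of length $L$ contributes at most $(1+o(1))b_i^2/(Q^2L)$ to $\lambda E$. For layer 1 the total is at most $b_1^2/z+o(1)=b_1+o(1)$. For layer 3, Cauchy–Schwarz gives

$$\frac1{Q^2L}\le\int_{\theta_{q-1}}^{\theta_q}\frac{d\theta}{g'(\theta)}=\int_{\theta_{q-1}}^{\theta_q}\sqrt{1-\theta}\,d\theta,$$

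so the total is at most $\frac23b_3^2+o(1)=b_3+o(1)$.

Layer 2 contributes at most $b_2^2J+o(1)$, where the substitution $y=1-\sqrt{1-\theta}$ gives

$$J=\int_0^1\frac{d\theta}{g(\theta)-z\theta}=\int_0^1\frac{625(1-y)\,dy}{(24y+1)(y+24)}=\frac{625}{23}\Big(\frac{\ln25}{24}-\ln\frac{25}{24}\Big)<2.536.$$

Thus $b_2J<1$, and $\lambda E\le b+o(1)$. After rescaling,

$$OPT\le2\sqrt{(z+2/3)\,b}+o(1). \tag{12}$$

The ratio of (11) to (12) tends to $\sqrt{b/(z+2/3)}>1.6281$. Choosing a sufficiently large constant $Q$ completes the proof. ∎

## 6 Concluding Remarks

For offline scheduling with power $s^\alpha$, predicted speeds are not needed to obtain a small constant ratio for weighted completion time plus energy. Running a learned scheduler alongside Algorithm 1 and keeping the cheaper schedule also gives that scheduler the guarantee of Theorem 4.1, whatever its prediction error.

Several questions remain. For quadratic power, where between the conditional bound 1.628 and 1.725 does the approximation threshold lie? Can accurate pseudo-sizes give a ratio below 1.628 on arbitrarily many machines? Our linear program is polynomial but large, and we have not tested it experimentally, so a faster way to compute the plans would be useful. Finally, rescaling does not respect release dates or speed limits, and Theorem 4.1 does not cover those settings.
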